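\documentclass[11pt]{article}
\usepackage[tbtags]{amsmath}
\usepackage{amsfonts,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sign}{sign}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{On the exact complexity of accelerated directional search\\
and the volume of an isotropic convex body}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A convex function on $\RR^n$ with $L$-Lipschitz gradient has a global minimizer
in a known convex body and is accessible through exact directional derivatives
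or exact values. Suppose that the body is isotropic and has the volume of a ball
of radius $\rho$. We show that for $L\rho^2/n^2\le\eps\le cL\rho^2$ the optimal
number of queries for accuracy $\eps$ is $n\sqrt{L\rho^2/\eps}$, up to absolute
constants. Thus the volume radius replaces the mean norm of a random vector on
the sphere, which enters the known rates. We also give an upper bound for every
convex body and an explicit method for the $1$-norm, both free of logarithmic
factors.

Bibliography: 19 titles.
\end{abstract}

\section{Introduction}

Let $f$ be a convex function on $\RR^n$ whose gradient is $L$-Lipschitz in the
Euclidean norm, and let a convex body $K$ be known to contain a global minimizer
of $f$. We ask how many directional derivatives, or values, of $f$ are needed to
minimize it with accuracy $\eps$.

For a Euclidean ball of radius $R$, Nesterov and Spokoiny~\cite{NS} obtained the
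bound $O(n\sqrt{LR^2/\eps})$. For a ball of the $p$-norm, $1\le p<2$, one can
use accelerated directional search with a non-Euclidean prox-structure
(ACDS)~\cite{ACDS} or its gradient-free version~\cite{GDG}. These methods draw a
direction $e$ uniformly from the unit sphere. Their rates rest on the estimate
\begin{equation}\label{source}
\E\|e\|_q^2\le C\min\{q,\ln n\}\,n^{2/q-1},\qquad 1/p+1/q=1,
\end{equation}
and on a companion estimate for $\E[\la s,e\ra^2\|e\|_q^2]$, proved with explicit
constants by Gorbunov, Vorontsova and Gasnikov~\cite{GVG}. For $p=1$ the result
is $O(\sqrt n\,\ln n\,\sqrt{LR^2/\eps})$ queries.

In 2026 Dorn et al.~\cite{Dorn} proved a lower bound for every $K$. In a range
of accuracies it matches the above rates up to a constant for $p=2$, and up to
logarithms for $1\le p<2$. For general $K$ they compare it with the bound for
the circumscribed ball, which can be larger by a power of $n$, and leave the gap
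open.

The logarithm in~\eqref{source} cannot be dropped. We show that it is
nevertheless a feature of the methods and not of the problem. Call $K$
\emph{isotropic} if the covariance matrix of the uniform distribution on $K$ is
a multiple of the identity. Let $\rho(K)$ be the radius of the Euclidean ball
with the same volume as $K$. Our main result, Theorem~\ref{main}, says that for
every isotropic $K$ and $L\rho(K)^2/n^2\le\eps\le cL\rho(K)^2$ the optimal number
of queries is of order
\[
n\sqrt{L\rho(K)^2/\eps},
\]
with absolute constants. By Urysohn's inequality,
$\rho(K)\le\E\max_{x\in K}\la x,e\ra$. For the unit ball of the $p$-norm the
right-hand side is $\E\|e\|_q$, whereas $\rho(K)^2$ is of order $n^{2/q-1}$. So
the factor $\min\{q,\ln n\}$ is the loss in Urysohn's inequality.

Theorem~\ref{general} gives an upper bound for every convex body in terms of the
radii that appear in the lower bound of~\cite{Dorn}. Theorem~\ref{ellone} treats
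the ball of the $1$-norm by an explicit method that needs only coordinatewise
smoothness. In that class the optimal number of directional derivatives is of
order $\sqrt{nLR^2/\eps}$ for all $832\le LR^2/\eps\le n^3$.

Several ingredients are borrowed. As in~\cite{ACDS}, a gradient step is coupled
with a mirror step~\cite{AO}. Non-uniform sampling is familiar from accelerated
coordinate descent~\cite{AQRY}. In bandit problems, directions were adapted to
the Hessian of a barrier in~\cite{AHR}, and a logarithm was removed by a change
of prox-function in~\cite{AB}. Our prox-function is the entropic
barrier~\cite{BE}, and the sign estimator of the gradient comes from
$\ell_1$-randomization~\cite{GLUF,ACPT}. The lower bound in Theorem~\ref{main} is
a reduction to the Euclidean case of~\cite{Dorn}. The new steps are the trace
inequality of Lemma~\ref{trace}, which takes the place of~\eqref{source} and uses
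the solution of the slicing problem~\cite{KL}, and the method of
Lemma~\ref{method}.

\section{Problem statement and results}

Throughout, $c,C,C_0$ are positive absolute constants; $c$ and $C$ may change
from line to line. A convex body is a compact convex set with non-empty
interior. We write $B$ for the Euclidean unit ball and $P_F$ for the orthogonal
projection onto a subspace $F$.

Consider the convex functions $f:\RR^n\to\RR$ with
$\|\nabla f(x)-\nabla f(y)\|_2\le L\|x-y\|_2$ that have a global minimizer
$x^*\in K$. A query returns $\la\nabla f(x),v\ra$ for chosen $x,v\in\RR^n$ or, in
the gradient-free model, the value $f(x)$. Let $N(K,L,\eps)$ be the least number
of queries with which a randomized adaptive method finds, for every such $f$, a
point $\hat x\in\RR^n$ satisfying $f(\hat x)-f(x^*)\le\eps$ with probability at
least $2/3$. All statements of this section hold in both models. As
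in~\cite{Dorn}, only queries are counted, and neither the query points nor
$\hat x$ have to lie in $K$.

We need two characteristics of $K$. Let $\Sigma_K(\theta)$ be the covariance
matrix of the probability density proportional to $e^{\la\theta,x\ra}$ on $K$,
and put
\[
\tau(K)=\sup_\theta\ \tr\Sigma_K(\theta)^{1/2}.
\]
Following~\cite{Dorn}, let $r_m(K)$ be the largest $r$ such that $QK$ contains a
Euclidean ball of radius $r$ for some linear contraction $Q:\RR^n\to\RR^m$. This
number does not increase with $m$, or when $K$ is replaced by a projection.

Here is an informal reason for the appearance of $\tau$. Let $\Sigma$ be the
inverse Hessian of the prox-function at the current point, and let the random
direction have covariance $\Pi$ with $\tr\Pi=1$. The noise of the mirror step,
divided by the gain of the gradient step, is proportional to
$\tr(\Sigma\Pi^{-1})$. The uniform distribution on the sphere gives
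$n\tr\Sigma$. The best choice, $\Pi\propto\Sigma^{1/2}$, gives
$(\tr\Sigma^{1/2})^2$, which is much less sensitive to a few large eigenvalues.

We use the following known results, together with the fact that linear images of
log-concave distributions are log-concave.

\begin{enumerate}
\item[(A)] \emph{Slicing theorem} (Klartag and Lehec~\cite{KL}, building on
Guan~\cite{Guan}; see~\cite{BGVV} for the equivalence of its forms). A
log-concave probability density on $\RR^d$ with covariance matrix $\Sigma$ is
bounded by $C_0^d(\det\Sigma)^{-1/2}$.

\item[(B)] A centered log-concave random variable satisfies
$\E Z^3\le2(\E Z^2)^{3/2}$~\cite{BE}.

\item[(C)] \emph{Santal\'o's inequality and the volume ratio theorem}
(see~\cite{Pisier}). Let $W=-W$ be a convex body in $\RR^d$ with polar
$W^\circ$. Then $\rho(W)\rho(W^\circ)\le1$. If $W\supset B$ and $m<d$, then
$W\cap E\subset(C\rho(W))^{d/(d-m)}B$ for some $m$-dimensional subspace $E$.

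\item[(D)] \cite[Theorem 2.1]{Dorn}. Let $\eps\le Lr^2/32$. A randomized method
that attains accuracy $\eps$ with probability $2/3$ on every $L$-smooth convex
quadratic on $\RR^m$ with a minimizer in $rB$ needs at least
$\frac{m}{4096}\min\{m,\sqrt{Lr^2/\eps}\}$ exact values.
\end{enumerate}

Let $QK\supset a+rB$ for a contraction $Q$, and let $f_0$ be a quadratic
from~(D). Then $f(x)=f_0(Qx-a)$ belongs to our class, and a directional
derivative of $f$ is determined by two values of $f_0$. Hence, as
in~\cite[Theorem 3.1]{Dorn},
\begin{equation}\label{lower}
N(K,L,\eps)\ge c\,m\min\Big\{m,\sqrt{Lr_m(K)^2/\eps}\Big\}
\qquad\text{if }\ \eps\le Lr_m(K)^2/32 .
\end{equation}

We first prove two geometric lemmas. In both, $X$ is uniformly distributed on a
convex body $K\subset\RR^n$, and $F$ is a subspace of dimension $d\ge1$.

\begin{lemma}\label{trace}
If $\Var\la X,u\ra\le\lambda^2$ for all unit vectors $u\in F$, then
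$\tau(P_FK)\le Cn\lambda$.
\end{lemma}

\begin{proof}
Let $Y$ have density proportional to $e^{\la\theta,x\ra}$ on $P_FK$. Choose
orthonormal coordinates in $F$ in which $\Cov Y$ is diagonal, with entries
$\sigma_1^2\ge\dots\ge\sigma_d^2$. Put $X'=P_FX$. Denote by $\varphi_m$ and
$\nu_m$ the densities of the first $m$ coordinates of $X'$ and of $Y$.

Let $T$ be the Knothe map~\cite{Knothe} carrying the law of $X'$ to that of $Y$.
Its component $T_i$ depends only on $x_1,\dots,x_i$. As a function of $x_i$, it
is the increasing map between the corresponding conditional laws of the $i$-th
coordinates. These laws are log-concave, so their densities are positive and
continuous inside their supports. Thus $T_i$ is continuously differentiable in
$x_i$, and
\begin{equation}\label{knothe}
\prod_{i\le m}\partial_iT_i(x)
=\frac{\varphi_m(x_1,\dots,x_m)}{\nu_m(T_1(x),\dots,T_m(x))},
\qquad m=1,\dots,d .
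\end{equation}
Put $a_i=\E\,\partial_iT_i(X')$. We estimate $\sum a_i$ from both sides.

First, let $0<t<1$ and $x,y\in P_FK$. The fibre of $K$ over $(1-t)x+ty$ contains
a translate of the fibre over $x$ scaled by $1-t$. Therefore
\[
\varphi_d\big((1-t)x+ty\big)\ge(1-t)^{n-d}\varphi_d(x).
\]
The map $x\mapsto(1-t)x+tT(x)$ is triangular, and its $i$-th component increases
in $x_i$. Changing variables one coordinate at a time, we get
\[
1\ge\int_{P_FK}\varphi_d\big((1-t)x+tT(x)\big)
\prod_{i=1}^d\big(1-t+t\,\partial_iT_i(x)\big)\,dx
\ge(1-t)^n\Big(1+\frac t{1-t}\sum_{i=1}^da_i\Big).
\]
Letting $t\to0$ gives $\sum a_i\le n$.

Second, take logarithms and expectations in~\eqref{knothe}. The Gaussian law has
the largest entropy for a given covariance, so
$\E\ln\varphi_m(X'_1,\dots,X'_m)\ge-m\ln(\sqrt{2\pi e}\,\lambda)$. By~(A),
$\nu_m\le C_0^m/(\sigma_1\cdots\sigma_m)$. Put
$b_i=\sigma_i/(C_0\sqrt{2\pi e}\,\lambda)$. Jensen's inequality now gives
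\[
\sum_{i\le m}\ln\frac{a_i}{b_i}\ge0,\qquad m=1,\dots,d .
\]
The $b_i$ are positive and non-increasing. Hence, by summation by parts,
\[
\sum_i(a_i-b_i)\ge\sum_ib_i\ln\frac{a_i}{b_i}\ge0 .
\]
So $\sum b_i\le n$, that is, $\sum\sigma_i\le C_0\sqrt{2\pi e}\,n\lambda$.
\end{proof}

The closest result known to us is E.~Milman's estimate for the volumes of
projections of isotropic bodies~\cite{Milman}. Together with~(A) it bounds each
$\sigma_m$ separately by $Cn\lambda/m$. Summing these bounds would bring the
logarithm back.

\begin{lemma}\label{ball}
If $\Var\la X,u\ra\ge\lambda^2>0$ for all unit vectors $u\in F$, then
$r_{\lceil d/2\rceil}(K)\ge c\lambda\sqrt d$.
\end{lemma}

\begin{proof}
This is a standard volume argument. By scaling, let $\lambda=1$. The map
$Q=(\Cov P_FX)^{-1/2}P_F$ is a contraction onto $F$, and $QX$ has identity
covariance. Let $M$ be the intersection of $QK$ with the ball of radius
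$\sqrt{2d}$ about $\E QX$. Then $\PP\{QX\in M\}\ge1/2$, so
$\vol M\ge C_0^{-d}/2$ by~(A). Since
\[
\int_M\vol\big(M\cap(2a-M)\big)\,da=2^{-d}(\vol M)^2,
\]
for some $a$ the symmetric body $W=(M-a)\cap(a-M)$ has volume at least
$2^{-d}\vol M$. Thus $\rho(W)\ge c\sqrt d$. Also $W\subset\sqrt{2d}\,B$, because
its diameter is at most that of $M$.

For $d=1$ we are done. Let $d\ge2$. The body $\sqrt{2d}\,W^\circ$ contains $B$
and, by~(C), has volume radius at most $C$. By~(C) again,
$W^\circ\cap E\subset Cd^{-1/2}B$ for some subspace $E$ of dimension
$\lceil d/2\rceil$. Taking polars in $E$ gives $P_EW\supset c\sqrt d\,(B\cap E)$.
So $P_EQK$ contains a ball of radius $c\sqrt d$.
\end{proof}

We now construct the method. For Theorem~\ref{main} a single subspace
$F_1=\RR^n$ suffices in the next lemma.

\begin{lemma}\label{method}
Let $\RR^n=\bigoplus_jF_j$ be an orthogonal decomposition, $d_j=\dim F_j\ge1$,
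$\tau_j=\tau(P_{F_j}K)$ and $S=\sum_j(d_j\tau_j^2)^{1/3}$. Then for every
$\eps>0$
\[
N(K,L,\eps)\le C\Big(n+\sqrt{LS^3/\eps}\Big).
\]
\end{lemma}

\begin{proof}
\emph{The prox-structure.} Move the origin so that each $K_j=P_{F_j}K$ has
barycenter $0$. For $\theta\in F_j$ put
\[
\Lambda_j(\theta)=\ln\frac1{\vol(2K_j)}\int_{2K_j}e^{\la\theta,x\ra}dx,
\qquad
D_j(\theta)=\Lambda_j(\theta)-\la\theta,x^*\ra+d_j .
\]
Restrict the integral to $P_{F_j}x^*+K_j\subset2K_j$ and apply Jensen's
inequality. This gives $\Lambda_j(\theta)\ge\la\theta,x^*\ra-d_j\ln2$. Hence
$D_j\ge0$, and clearly $D_j(0)=d_j$.

Along any line, the second and third derivatives of $\Lambda_j$ are central
moments of a log-concave variable. Let $\ell(t)=\Lambda_j(\theta+t\delta)$. By~(B),
$\ell'''\le2(\ell'')^{3/2}$. If $\ell''(0)=s^2\le1/4$, this implies
$\ell''(t)\le s^2/(1-ts)^2$ on $[0,1]$, and so
$\ell(1)-\ell(0)-\ell'(0)\le-s-\ln(1-s)\le s^2$. In other words,
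\begin{equation}\label{local}
\Lambda_j(\theta+\delta)\le\Lambda_j(\theta)+\la\nabla\Lambda_j(\theta),\delta\ra+s^2
\qquad\text{if }\ s^2=\la\nabla^2\Lambda_j(\theta)\delta,\delta\ra\le\tfrac14 .
\end{equation}

\emph{The method.} Put
\[
w_j=\Big(\frac{\tau_j}{d_j}\Big)^{2/3},\qquad b=\frac1{\sqrt{8n}},\qquad
\alpha_k=\frac k{128LS^2},\qquad A_k=\sum_{l\le k}\alpha_l .
\]
Then $\sum_jw_jd_j=S$ and $A_k\ge64LS^2\alpha_k^2=k^2/(256LS^2)$. The state
consists of a counter $k$, a point $y$ and vectors $\theta_j\in F_j$. Initially
all of them are zero. One iteration is as follows.

\begin{enumerate}
\item Put $z=\sum_j\nabla\Lambda_j(\theta_j)$, $\alpha=\alpha_{k+1}$ and
$x=(A_ky+\alpha z)/A_{k+1}$. Write $g=\nabla f(x)$.

\item In each $F_j$ choose, by a fixed measurable rule, an orthonormal
eigenbasis $(u_i)_{i\in I_j}$ of $\nabla^2\Lambda_j(\theta_j)$. Write the
eigenvalues as $w_jh_i^2$ with $h_i>0$. Draw independent $\xi_1,\dots,\xi_n$ with
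density $e^{-|t|}/2$ and put
\[
v=\sum_ih_i^{1/2}\xi_iu_i,\qquad \hat u=\sum_ih_i^{-1/2}\sign(\xi_i)\,u_i .
\]

\item Query $\zeta=\alpha\la g,v\ra$. Let $\psi(\zeta)$ be the point of $[-b,b]$
nearest to $\zeta$. Replace each $\theta_j$ by
$\theta_j-\psi(\zeta)P_{F_j}\hat u/w_j$.

\item If $|\zeta|>b$, call the iteration \emph{idle} and keep $k$ and $y$.
Otherwise draw an index $i$ independently, with probability proportional to
$h_i$. Query $\la g,u_i\ra$, replace $y$ by $x-\la g,u_i\ra u_i/L$, and increase
$k$ by one.
\end{enumerate}

Since $\nabla^2\Lambda_j=\Sigma_{2K_j}$ and $\tau(2K_j)=2\tau_j$, we always have
\begin{equation}\label{hsum}
\sum_{i\in I_j}h_i\le\frac{2\tau_j}{\sqrt{w_j}}=2w_jd_j,\qquad\sum_ih_i\le2S .
\end{equation}

\emph{One iteration.} Consider the non-negative quantity
\[
\Phi=A_k\big(f(y)-f(x^*)\big)+\sum_jw_jD_j(\theta_j),
\]
whose initial value is $S$. Condition on the current state and put
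\[
\gamma=\PP\{|\zeta|\le b\},\qquad
\sigma^2=\E\zeta^2=2\alpha^2\sum_ih_i\la g,u_i\ra^2 .
\]
Integration by parts in $\xi_i$ gives
$\E[\psi(\zeta)\sign\xi_i]=\gamma\alpha h_i^{1/2}\la g,u_i\ra$. Hence
\begin{equation}\label{stein}
\E[\psi(\zeta)\hat u]=\gamma\alpha g .
\end{equation}
So truncation shrinks the mean mirror step exactly by the probability of a
non-idle iteration.

For the increment $\delta$ of $\theta_j$, by~\eqref{hsum},
\[
\la\nabla^2\Lambda_j(\theta_j)\delta,\delta\ra
=\frac{\psi(\zeta)^2}{w_j}\sum_{i\in I_j}h_i\le2d_j\psi(\zeta)^2\le\frac14 .
\]
By~\eqref{local} and~\eqref{stein}, the expected increment of $\sum_jw_jD_j$ is
at most
\begin{equation}\label{mirror}
-\gamma\alpha\la g,z-x^*\ra+2S\,\E\psi(\zeta)^2 .
\end{equation}
Next, convexity of $f$ and the choice of $x$ give
\begin{equation}\label{couple}
A_{k+1}f(x)-A_kf(y)-\alpha f(x^*)
\le\la g,A_k(x-y)+\alpha(x-x^*)\ra=\alpha\la g,z-x^*\ra .
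\end{equation}
The step from $x$ along $u_i$ decreases $f$ by at least $\la g,u_i\ra^2/(2L)$.
By~\eqref{hsum}, the mean of this decrease is at least
$\sigma^2/(8LS\alpha^2)\ge8S\sigma^2/A_{k+1}$. Thus the expected increment of
the first term of $\Phi$ is at most
\begin{equation}\label{grad}
\gamma\alpha\la g,z-x^*\ra-8S\gamma\sigma^2 .
\end{equation}

We claim that $\gamma\sigma^2\ge\frac38\E\psi(\zeta)^2$. Note that
$\E\psi(\zeta)^2\le\min\{\sigma^2,b^2\}\le b\sigma$ and
$\PP\{|\zeta|\le2\sigma\}\ge3/4$. If $b\ge2\sigma$, then $\gamma\ge3/4$ and the
claim follows. Otherwise we use that $\zeta$ has a symmetric log-concave
density, so that $\PP\{|\zeta|\le t\}/t$ does not increase. This gives
$\gamma\ge3b/(8\sigma)$, and the claim follows again.

Adding~\eqref{mirror} and~\eqref{grad}, we see that the expected increment of
$\Phi$ is at most
\begin{equation}\label{drift}
-S\,\E\psi(\zeta)^2\le-Sb^2(1-\gamma).
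\end{equation}
Let $J$ be the number of idle iterations so far. By~\eqref{drift},
$\Psi=\Phi+Sb^2J$ is a non-negative supermartingale with initial value $S$.

\emph{Function values.} In the gradient-free model we replace both derivatives
by forward differences. By $L$-smoothness, the difference steps can be chosen so
that $\zeta$ and $\la g,u_i\ra$ are found with any prescribed error $\eta<b$.
Compare the exact and the perturbed iteration, started from the same state with
the same random variables. They disagree about idleness with probability at most
$2\eta/b$, because the density of $|\zeta|$ does not increase (if $g=0$, they
agree). The functions $\psi$ and $D_j$ are Lipschitz, and $\|\hat u\|_2$ is
determined by the state. Finally, $f-f(x^*)$ and $\nabla f$ are bounded on
bounded sets in terms of $L$ and $K$.

Hence the two expected increments of $\Psi$ differ by at most $M\eta$, where $M$
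is computable from the state and the known parameters. At iteration
$t=1,2,\dots$ we take $\eta$ with $M\eta\le2^{-t-1}S$. Then $\Psi+2^{-t-1}S$ is a
supermartingale.

\emph{Conclusion.} In both models $\E\Psi\le3S/2$ at every finite stopping time.
In particular, the expected total number of idle iterations is at most
$3/(2b^2)=12n$. So the counter almost surely reaches
$k=\lceil48\sqrt{LS^3/\eps}\,\rceil$, and at that moment
\[
\E f(y)-f(x^*)\le\frac{3S}{2A_k}\le\frac{384LS^3}{k^2}\le\frac\eps6 .
\]
Output $y$ at that moment, or as soon as $J>72n$ if this happens earlier. By
Markov's inequality the failure probability is at most $1/6+1/6$. Each iteration
uses at most three queries.
\end{proof}

\begin{theorem}\label{main}
Let $K\subset\RR^n$ be an isotropic convex body and $\rho=\rho(K)$. Then
$N(K,L,\eps)\le Cn\big(1+\sqrt{L\rho^2/\eps}\big)$ for all $\eps>0$. If
$L\rho^2/n^2\le\eps\le cL\rho^2$, then
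\[
c\,n\sqrt{\frac{L\rho^2}\eps}\le N(K,L,\eps)\le C\,n\sqrt{\frac{L\rho^2}\eps}.
\]
\end{theorem}

\begin{proof}
Let $\lambda^2I$ be the covariance matrix of the uniform distribution on $K$.
By~(A), $\lambda\le C_0(\vol K)^{1/n}\le C\rho/\sqrt n$. Among sets of given
volume a ball has the least second moment, so $\lambda\ge\rho/\sqrt{n+2}$.

Lemma~\ref{trace} with $F=\RR^n$ gives $\tau(K)\le C\rho\sqrt n$. Apply
Lemma~\ref{method} with a single subspace. Then $S^3=n\tau(K)^2\le Cn^2\rho^2$,
which proves the upper bounds. Lemma~\ref{ball} gives
$r_{\lceil n/2\rceil}(K)\ge c\rho$, and the lower bound follows
from~\eqref{lower}.
\end{proof}

A body is isotropic whenever its symmetry group acts irreducibly. For the ball
of radius $R$ in the $p$-norm, $1\le p\le\infty$, the volume radius is of order
$Rn^{1/2-1/p}$. In the range of accuracies of Theorem~\ref{main} the complexity
is therefore of order
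\[
n^{3/2-1/p}\sqrt{LR^2/\eps},
\]
uniformly in $p$. This closes the logarithmic gap
in~\cite[Corollary 6.1]{Dorn}. The theorem applies equally to the regular
simplex and to balls of unitarily invariant matrix norms.

Without isotropy, all the radii $r_m$ come into play.

\begin{theorem}\label{general}
For every convex body $K\subset\RR^n$ and every $\eps>0$,
\[
N(K,L,\eps)\le C\Big(n+V(K)\sqrt{L/\eps}\Big),\qquad
V(K)=\bigg(\sum_{m=1}^n\Big(\frac{r_m(K)^2}m\Big)^{1/3}\bigg)^{3/2}.
\]
\end{theorem}

\begin{proof}
Put $E_1=\RR^n$. Suppose that $E_j$ has been defined and has dimension
$n_j\ge1$. Order the eigenvalues of the covariance matrix of the uniform
distribution on $P_{E_j}K$ decreasingly. Let $E_{j+1}$ be spanned by the first
$n_{j+1}=\lfloor n_j/2\rfloor$ eigenvectors, and $F_j$ by the others. Let
$\lambda_j^2$ be the eigenvalue with number $n_{j+1}+1$. We stop when
$n_{j+1}=0$; then $\RR^n=\bigoplus_jF_j$.

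Apply both geometric lemmas to the body $P_{E_j}K\subset E_j$.
Lemma~\ref{trace} for the subspace $F_j$ gives $\tau_j\le Cn_j\lambda_j$.
Lemma~\ref{ball} for the span of the first $n_{j+1}+1$ eigenvectors gives
$r_{m_j}(K)\ge c\lambda_j\sqrt{n_j}$, where $m_j=\lceil n_j/4\rceil$. Since $r_m$
does not increase,
\[
(d_j\tau_j^2)^{1/3}\le C\big(m_jr_{m_j}(K)\big)^{2/3}
\le C\sum_{m_j/2\le m\le m_j}\Big(\frac{r_m(K)^2}m\Big)^{1/3}.
\]
Each $m$ occurs on the right for at most four values of $j$. Hence
$S^{3/2}\le CV(K)$, and Lemma~\ref{method} applies.
\end{proof}

To compare this with~\eqref{lower}, write $r_l=r_l(K)$ and let $l=m$ maximize
$lr_l$. Then $V(K)\le(1+\ln n)^{3/2}mr_m$. So the two bounds differ by a factor
of at most $C(1+\ln n)^{3/2}$ whenever
\[
\max\{\sqrt{32},\,n/m\}\le\sqrt{Lr_m^2/\eps}\le m .
\]
If in addition $lr_l\le A\,mr_m\min\{l/m,m/l\}^{\beta}$ for all $l$, with
$A,\beta>0$, the factor depends only on $A$ and $\beta$. We make no claim of
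sharpness outside this range.

\section{A computational scheme for the $1$-norm}

The method of Lemma~\ref{method} requires moments of log-concave distributions.
For the ball of the $1$-norm they can be avoided, and the smoothness assumption
can be weakened.

In this section $f$ is convex and differentiable, each $\partial_if$ is
$L$-Lipschitz in the variable $x_i$, and $f$ has a global minimizer with
$\|x^*\|_1\le R$. The Euclidean Lipschitz constant of $\nabla f$ may now be as
large as $nL$.

Let $\Omega$ be the set of vectors $w=(w_i^+,w_i^-)_{i\le n}$ with $2n$ positive
entries summing to $2$. Put
\[
z(w)=R(w^+-w^-),\qquad \pi_i(w)=\frac{w_i^++w_i^-}2,\qquad
D(w',w)=\sum\Big(\frac{w'}w-1-\ln\frac{w'}w\Big).
\]
Sums without an index run over all $2n$ entries. Let $\alpha_k=k/(16LR^2)$ and
$A_k=\sum_{l\le k}\alpha_l$. Start from $y_0=0$ and $w\equiv1/n$. For
$k=0,1,\dots$, with $\alpha=\alpha_{k+1}$ and $\pi=\pi(w)$, do the following.

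\begin{enumerate}
\item Put $x=(A_ky_k+\alpha z(w))/A_{k+1}$ and write $g=\nabla f(x)$.

\item Draw independent uniform signs $\xi_i$. Query
$\eta=\sum_ig_i\xi_i\sqrt{\pi_i}$ and put $\hat g_i=\eta\xi_i/\sqrt{\pi_i}$.

\item Replace $w$ by the minimizer $w'\in\Omega$ of
$\alpha\la\hat g,z(w')\ra+D(w',w)$. It is given by
$1/(w')_i^\pm=1/w_i^\pm\pm\alpha R\hat g_i+\mu$, where the scalar $\mu$ is fixed
by the condition $w'\in\Omega$.

\item Draw $i$ from $\pi$ and query $g_i$. Obtain $y_{k+1}$ by subtracting
$g_i/L$ from the $i$-th coordinate of $x$.
\end{enumerate}

\begin{theorem}\label{ellone}
Under the assumptions of this section, for every $k\ge1$ the point $y_k$, found
with $2k$ directional derivatives, satisfies
\[
\E f(y_k)-f(x^*)\le\frac{45\,nLR^2}{k^2}.
\]
Conversely, let $832\le LR^2/\eps\le n^3$. Then every randomized method that
attains accuracy $\eps$ with probability $2/3$ on this class needs at least
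$c\sqrt{nLR^2/\eps}$ directional derivatives.
\end{theorem}

\begin{proof}
\emph{Upper bound.} For $t>0$ we have $t-1-\ln t\ge(t-1)^2/(2(1+t))$. Since
$\sum(w+w')=4$, the Cauchy--Schwarz inequality gives
\[
D(w',w)\ge\sum\frac{(w'-w)^2}{2w(w+w')}
\ge\frac18\Big(\sum\frac{|w'-w|}{\sqrt w}\Big)^2 .
\]
As $\pi_i\ge w_i^\pm/2$, it follows that
$|\la\hat g,z(w)-z(w')\ra|\le4R|\eta|\sqrt{D(w',w)}$. Therefore
\[
\alpha\la\hat g,z(w)-z(w')\ra-D(w',w)\le4\alpha^2R^2\eta^2 .
\]
There is $w^*\in\Omega$ with $z(w^*)=x^*$ and all entries at least $1/(2n)$. For
the initial $w$ we have $D(w^*,w)\le2n\ln2$. The three-point identity for the
mirror step and the last inequality give
\[
\alpha\la\hat g,z(w)-x^*\ra\le D(w^*,w)-D(w^*,w')+4\alpha^2R^2\eta^2 .
\]
Given the past, $\E\hat g=g$ and $\E\eta^2=\sum_i\pi_ig_i^2$. The coordinate step
decreases $f$ on average by at least $\sum_i\pi_ig_i^2/(2L)$, and
$A_{k+1}/(2L)\ge4\alpha^2R^2$. Together with~\eqref{couple}, this shows that the
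expectation of $A_k(f(y_k)-f(x^*))+D(w^*,w)$ does not increase. It remains to use
$A_k\ge k^2/(32LR^2)$ and $64\ln2<45$.

\emph{Lower bound.} Put $\varkappa=LR^2/\eps$. Euclidean $L$-smoothness implies
coordinatewise $L$-smoothness, so~\eqref{lower} applies. With $m=n$ and
$r_n\ge R/\sqrt n$ it settles the case $32n\le\varkappa\le n^3$. With $m=1$ it
shows that at least one query is needed, which settles the case $n<800$. So let
$n\ge800$ and $832\le\varkappa\le32n$, and put
\[
k=\min\{\lfloor\varkappa/832\rfloor,\lfloor n/800\rfloor\}\ge c\varkappa,
\qquad\delta=(nk)^{-1/4}.
\]
We hide a sparse vector in Gaussian noise, as in lower bounds for adaptive
sensing~\cite{ACD}. Let $s$ have entries $k^{-1/2}$ on a uniformly random set of
$k$ indices and zeros elsewhere. Let $a=s+\delta\xi$, where $\xi$ is an
independent standard Gaussian vector. Define
\[
\phi(x)=\tfrac12\big(\tfrac12-\la a,x\ra\big)_+^2+\tfrac12\big(\|x\|_2-1\big)_+^2,
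\qquad f(x)=\frac{LR^2}{26k}\,\phi\Big(\frac{\sqrt k\,x}R\Big).
\]
By Markov's inequality, $\PP\{\la a,s\ra<1/2\}\le4\delta^2<0.15$ and
$\PP\{\|a\|_\infty>5\}\le3n\delta^4/256<0.012$. Outside these events $\phi(s)=0$,
and $\phi$ is coordinatewise $26$-smooth. Since $\|s\|_1=\sqrt k$, the function
$f$ then belongs to the class.

An $\eps$-minimizer of such an $f$ gives a point $x$ with $\phi(x)\le1/32$. Then
$\la a,x\ra\ge1/4$ and $\|x\|_2\le5/4$. Each query is determined by two scalar
products with $a$. So a successful method with $N$ queries produces, from $m=2N$
adaptive scalar products, a unit vector $u$ with
$\PP\{\la a,u\ra\ge1/5\}\ge1/2$. In particular,
\begin{equation}\label{corr}
\E|\la a,u\ra|\ge1/10 .
\end{equation}
We may assume that $m<n$ and that the directions $v_1,\dots,v_m$ of these
products are orthonormal. Put $\beta^2=(m+1)/\sqrt{nk}$.

Given $s$ and the random seed, the products of $\xi$ with adaptively chosen
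orthonormal vectors are independent standard normal variables. Adding one more
direction so that $u$ lies in the span, we get $\E\la\xi,u\ra^2\le m+1$. Hence
$\delta\,\E|\la\xi,u\ra|\le\beta$.

Let $I$ be a uniformly random index in the support of $s$, and let $s'$ be $s$
with this entry set to zero. Denote by $\E'$ the expectation when the method is
run on $s'+\delta\xi$ instead of $a$. In that experiment, given $s'$, the index
$I$ is uniform over $n-k+1\ge n/2$ positions and independent of the run. So
$\E'|u_I|\le\sqrt{2/n}$. Moreover, the Kullback--Leibler divergence of the joint
law of $s'$, $I$, the seed and the answers in that experiment from their true law
equals
\[
\frac1{2k\delta^2}\,\E'\sum_{l=1}^m(v_l)_I^2\le\frac m{nk\delta^2}\le\beta^2 .
\]
By Pinsker's inequality, $\E\min\{|u_I|,t\}\le\sqrt{2/n}+t\beta$ for every $t>0$.
The sum of those $|u_i|$ that exceed $t$ is at most $1/t$. Taking
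$t=(k\beta)^{-1/2}$, we obtain
\[
\E|\la s,u\ra|\le\sqrt k\Big(\sqrt{2/n}+t\beta\Big)+\frac1{t\sqrt k}
\le\frac1{20}+2\sqrt\beta .
\]
Now~\eqref{corr} forces $\beta+2\sqrt\beta\ge1/20$. Thus $2N+1\ge c\sqrt{nk}$.
Since $N\ge1$, we conclude that $N\ge c\sqrt{n\varkappa}$.
\end{proof}

\end{document}
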